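# How far does risk aversion go? Eradication and persistence in a network disease game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network disease game of Eksin, Shamma and Weitz, a susceptible-infected-susceptible (SIS) infection spreads among individuals who may withdraw each day, the healthy out of risk aversion and the sick out of empathy. A mean-field calculation suggests that without empathy the largest adjacency eigenvalue sets the epidemic threshold, whatever the risk aversion. We show that the stochastic game obeys a different law. To every network of $n$ individuals and every level of risk aversion we attach a static percolation threshold. If the infection probability is below it by a factor $e^{5\sqrt{\log n}}$, the disease is eradicated in time $n^{o(1)}$, from every initial state and under every choice of equilibria. If it is above by a factor $\log^2 n$, empathy is absent, and the healthy tolerate at least $\log^2 n$ sick contacts, a fully infected population stays infected for superpolynomial time. When risk aversion keeps the daily infection risk polynomially small, a non-backtracking eigenvalue criterion guarantees eradication on every network. On Chung–Lu scale-free networks with exponent in $(2,3)$ and at most polynomially small empathy, we determine when the reproduction number $R_*$ is the exact threshold; the persistence half assumes a healing probability of at most $1/2$ and a tolerance above two. For exponents above $5/2$, risk aversion alone raises the threshold by a power of $n$.

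---

A recurrent infection can persist by moving on to new hosts or by returning to old ones. Precautions affect these routes differently. Someone with a single sick contact has little reason to withdraw, while someone who has just infected a crowd has every reason to do so after recovering. A linearization at the disease-free state sees only the first situation.

Eksin, Shamma and Weitz [1] introduced a game in which such precautions are equilibrium decisions, and asked which attitudes eradicate the disease. They bounded two reproduction numbers, and their simulations indicated that one of them, $R_*$, predicts eradication even when everyone starts sick. By linearizing a mean-field approximation, they also concluded that without empathy the threshold stays at $\beta\lambda_{\max}/\delta=1$. Here $\beta$ and $\delta$ are the infection and healing probabilities and $\lambda_{\max}$ is the largest adjacency eigenvalue. This conclusion has entered the survey literature [2], but these arguments do not bound the eradication time of the game itself.

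Without behavior, $\beta\lambda_{\max}/\delta<1$ gives fast eradication [3]. The degree-based threshold of [4] fails on scale-free networks because hubs are reinfected by their own contacts [5, 6]. The effect of deleting all hubs above a given degree is known on power-law trees [7, 8]. Weakened reinfection has been examined by approximation and simulation [9, 10], and the non-backtracking matrix appears when immediate reinfection is neglected or forbidden [11, 12]. Rigorous results for related models concern particular networks. They include nonlinear infection rates on stars and cliques [13], avoidance on stars [14], and waning immunity on connected stars and power-law graphs [15, 16]. For the classical model, a vanishing percolation threshold implies a vanishing epidemic threshold [17].

Here, we compare the game with a percolation problem on an arbitrary network, in both directions. The comparison locates the zero-empathy threshold within a factor $n^{o(1)}$ whenever the healthy tolerate at least $\log^2 n$ sick contacts. Its eradication half needs neither restriction. We then prove an eradication criterion with a sharp constant and use it to find how empathy and risk aversion trade off on scale-free networks. The game is not monotone, since an additional sick contact can make an individual withdraw, so persistence cannot be proved by passing to a subnetwork.

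## 1 Model

The contact network $G$ is a simple graph with at least one edge on a set $V$ of $n$ individuals. We write $N(v)$ for the neighbors of $v$. At each time $t=0,1,\dots$, individual $v$ is healthy ($s_v=0$) or sick ($s_v=1$) and takes an action $a_v\in[0,1]$. Given states and actions, individuals update independently. A sick individual heals with probability $\delta\in(0,1)$, and we put $q=1-\delta$. A healthy individual is infected with probability

$$p_v=1-\prod_{u\in N(v)}(1-\beta a_va_us_u).$$

The *eradication time* $\tau$ is the first time at which everyone is healthy.

### 1.1 Preferences and equilibrium play

Up to a positive factor, the daily payoff in [1] is

$$a_v\Big(c_0-c_1(1-s_v)\sum_{u\in N(v)}a_us_u-c_2s_v\sum_{u\in N(v)}a_u(1-s_u)\Big),$$

where $c_0$, $c_1$ and $c_2$ measure socialization, risk aversion and empathy. We assume $c_1<c_0$ and set

$$L=c_0/c_1\in(1,\infty],\qquad K=c_0/c_2\in(0,\infty].$$

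We call $L$ the *tolerance*. An *equilibrium play* selects a Nash equilibrium in $[0,1]^n$ of each daily game, by any rule that may depend on the past. This includes the myopic Markov perfect equilibria constructed in [1].

Let $y_v=\sum_{u\in N(v)}a_us_u$. A healthy $v$ plays 1 if $y_v<L$ and plays 0 if $y_v>L$. Hence

$$p_v\le\beta\min(y_v,L),\qquad\text{and}\qquad p_v\ge1-e^{-\beta y_v}\ \text{ if } y_v<L. \tag{1}$$

A sick individual plays 1 if its degree is below $K$. It plays 0 if more than $K$ of its healthy neighbors play 1.

### 1.2 Waves and reservoirs

Our static model is a threshold cascade in the sense of [18]. Give each individual an independent exponential *resistance* $\xi_v$ of mean one. For $b>0$, the *wave* $\mathcal R_b(u)$ from $u$ is the smallest set $\mathcal R$ that contains every $v$ with

$$b\,\min\big(|N(v)\cap(\mathcal R\cup\{u\})|,\ L\big)\ge\xi_v. \tag{2}$$

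The source belongs to its own wave only if the wave comes back to it.

**Definition 1.** A nonempty set $U\subseteq V$ is a *reservoir* at $b$ if $\mathbb P(\mathcal R_b(u)\cap U\ne\emptyset)\ge1/2$ for every $u\in U$. The *reservoir threshold* $\beta_{\rm res}=\beta_{\rm res}(G,L)$ is the least $b$ at which a reservoir exists.

These probabilities are continuous and nondecreasing in $b$, so the least value exists. The two ends of an edge show that $\beta_{\rm res}\le\log2$. The largest reservoir at $b$, if there is one, is found by starting from $V$ and repeatedly deleting members that violate the inequality.

## 2 Results

Throughout, $\delta$ and a small $\eta\in(0,1/2)$ are fixed and $n$ is sufficiently large. The parameters $\beta$, $L$ and $K$ may depend on $n$. Positive constants $c,C$ depend only on the fixed parameters.

### 2.1 The threshold on an arbitrary network

**Theorem 1.** *The following hold for every network and every equilibrium play.*

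*(a) Let the empathy and the initial state be arbitrary. If $\beta\le\beta_{\rm res}\,e^{-5\sqrt{\log n}}$, then $\mathbb P(\tau>e^{\sqrt{\log n}})\le1/n$. If $\beta\le\beta_{\rm res}\,n^{-\eta}$, then $\mathbb P(\tau>C\log n)\le1/n$.*

*(b) Suppose that $K$ exceeds the maximum degree, as it does when $c_2=0$. If some member of a reservoir at $\beta_{\rm res}$ is initially sick, then for every integer $t\ge1$,*

$$\mathbb P(\tau\le t)\le t\Big(2^{-\lfloor q\beta/(2\beta_{\rm res})\rfloor}+ne^{-qL/8}\Big).$$

*In particular, if $\beta\ge\beta_{\rm res}\log^2n$ and $L\ge\log^2n$, then $\tau\ge n^{c\log n}$ with probability $1-o(1)$.*

The proof is in Appendices A–C. Nothing is assumed about degrees, expansion or short cycles. The main point is that the disease has no way to persist other than a reservoir. Without one, the individuals can be ordered so that the infection rarely moves upward in the order, and this excludes every long chain of infections.

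Part (b) needs some lower bound on $L$. On a complete graph, $\beta_{\rm res}$ is of order $1/n$, but without empathy nobody is infected while more than $L$ individuals are sick. If $L$ is fixed and everyone starts sick, the number of sick individuals falls from above $L$ directly to zero with probability bounded away from zero.

### 2.2 A non-backtracking criterion for eradication

Let $P_\ell$ be the number of directed self-avoiding paths with $\ell$ edges, with $P_0=n$. The non-backtracking matrix $B$ is indexed by directed edges. Its entry at $((u,v),(v,w))$ is 1 when $w\ne u$, and all other entries are 0. Its spectral radius $\rho$ is familiar from percolation [19].

**Theorem 2.** *Fix $A>0$. Suppose that $\beta L\le n^{-\eta}$ and that at least one of the following holds:*

$$\text{(i)}\ \ \sum_{\ell\ge0}P_\ell\Big(\frac{(1+\eta)\beta}{\delta}\Big)^\ell\le n^A,\qquad\qquad\text{(ii)}\ \ \frac{\beta\rho}{\delta}\le1-\eta.$$

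*Then $\mathbb P(\tau>C\log n)\le1/n$ for every empathy, initial state and equilibrium play.*

By (1), $\beta L$ bounds the daily risk that a healthy individual accepts. When this risk is small, the usual subcriticality condition for a disease that confers immunity also eradicates a recurrent disease (Appendix D).

### 2.3 $R_*$ as an epidemic threshold

Fix $\gamma\in(2,3)$ and $\mu\in(0,1/2)$. Give individual $i\in\{1,\dots,n\}$ the weight

$$w_i=\Big(\frac{n}{i+n^{1-\mu(\gamma-1)}}\Big)^{1/(\gamma-1)}.$$

Put $W=\sum_iw_i$, and join distinct $i,j$ independently with probability $w_iw_j/W$ [20]. The expected degrees follow a power law with exponent $\gamma$ and maximum $w_1\sim n^\mu$. Define

$$\kappa=\min(K,w_1),\qquad \nu(x)=\frac1W\sum_{w_i\le x}w_i^2,\qquad R_*=\frac\beta\delta\,\nu(\kappa),\qquad H=\min(\beta L,\ \beta^2\kappa).$$

Our $R_*$ is the expression by which [1] bounds its reproduction number of that name, written for expected degrees. The number $H$ measures the pressure on the largest active hub from the contacts it has just infected.

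**Theorem 3.** *Assume $\beta\le n^{-\eta}$ and $K\ge n^\eta$. With probability $1-o(1)$, the network is such that the following hold for every equilibrium play.*

*(a) If $R_*\le1-\eta$ and $H\le n^{-\eta}$, then from every initial state $\tau\le C\log n$ with probability $1-o(1)$.*

*(b) Let $\delta\le1/2$, $L>2$ and $R_*\ge1+\eta$. Suppose also that $R_*\le1/\eta$, or $L\ge\log^2n$, or $c_2=0$. Then from a suitable initial state $\tau\ge\exp(c\log^{3/2}n)$ with probability $1-o(1)$.*

*(c) If $\delta\le1/2$ and $H\ge n^\eta$, the conclusion of (b) holds whatever the value of $R_*$.*

The proof is in Appendices E and F. We have $\nu(\kappa)\asymp\kappa^{3-\gamma}$. So for $\delta\le1/2$ and $L>2$, as $\beta$ increases, fast eradication from all initial states first fails at

$$\beta=n^{o(1)}\min\Big\{\kappa^{\gamma-3},\ \max\big(1/L,\ \kappa^{-1/2}\big)\Big\}. \tag{3}$$

When $H\le n^{-\eta}$, the transition occurs at $R_*=1+o(1)$. For $\gamma<5/2$, bounded $R_*$ forces $H$ to be polynomially small, so $R_*$ is the right indicator, as the simulations in [1] suggested. For $\gamma>5/2$, it is the right indicator only if the healthy are sufficiently risk averse.

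### 2.4 What risk aversion contributes

Consider a rooted forest and a deepest member $u$ of a set $U$. A wave from $u$ meets $U$ only if it contains $u$ or the parent of $u$. This has probability at most $1-e^{-2bL}$, so $\beta_{\rm res}\ge1/(3L)$. For any fixed $c_1>0$, Theorem 1 therefore gives eradication on every forest for all $\beta$ up to $n^{-o(1)}$, without empathy. On a star, $\beta\lambda_{\max}/\delta$ can then be $n^{1/2-o(1)}$.

The same effect occurs on the networks of Theorem 3 with $\gamma>5/2$. There $\lambda_{\max}\ge(1-o(1))\sqrt{w_1}$. With $c_2=0$ and fixed $c_1>0$, the disease is eradicated in logarithmic time at values of $\beta\lambda_{\max}/\delta$ as large as $cn^{\mu(\gamma-5/2)}$. The linearization in [1] thus does not give the eradication threshold of the Markov chain.

Formula (3) also shows how the two attitudes combine for $\gamma>5/2$, as long as the relevant values of $K$ are below $w_1$. Without risk aversion the critical empathy is $c_2/c_0=\beta^{2+o(1)}$, which matches the exponent for hub deletion on trees [7, 8]. Once $c_1/c_0\ge\beta n^\eta$, it drops to order $\beta^{1/(3-\gamma)}$. At $\gamma=2.8$, this is $\beta^5$ in place of $\beta^2$.

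## 3 Discussion

Empathy and risk aversion close different routes of transmission. On scale-free networks, empathy removes the largest hubs as sources. Risk aversion prevents the remaining hubs from being reinfected by their own contacts. It does not stop a disease that keeps finding new hosts, and in that sense the asymmetry emphasized in [1] is real. Where persistence rests on reinfection, however, precautions by the healthy can raise the threshold by a power of the population size.

The eradication proofs for Theorems 1 and 2 use rationality only through a cap on accepted exposure. They therefore apply to any behavioral rule that respects the same cap.

Several questions remain open. We do not know whether the factor $e^{5\sqrt{\log n}}$ can be substantially reduced, and it prevents conclusions for fixed $\beta$ as $n\to\infty$. For bounded tolerance we have characterized persistence only on scale-free networks. Even there, Theorem 3(b) omits the case in which $R_*\to\infty$, $L<\log^2n$ and $c_2>0$ hold together.

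## A Orderings and long open paths

**Lemma 1.** *(i) For every integer $m\ge1$,*

$$\mathbb P(\mathcal R_{mb}(u)\cap U=\emptyset)\le\mathbb P(\mathcal R_b(u)\cap U=\emptyset)^m.$$

*(ii) For every $b>0$ there is a linear order on $V$ such that, for every $u$, the wave $\mathcal R_b(u)$ contains some $v\ge u$ with probability at most $2b/\beta_{\rm res}$.*

*Proof.* (i) Take $m$ independent families of resistances $\xi^1,\dots,\xi^m$. The variables $m\min_i\xi^i_v$ are again independent exponentials of mean one. Their wave at $mb$ contains each of the $m$ independent waves at $b$.

(ii) We may assume $b<\beta_{\rm res}/2$. Let $m=\lceil\beta_{\rm res}/b\rceil-1\ge\beta_{\rm res}/(2b)$. There is no reservoir at $mb$. So every nonempty set has a member whose wave at $mb$ misses the set with probability above $1/2$. Starting from $V$, remove such members one at a time, and order $V$ by time of removal. By (i), the probability $\pi$ in the statement satisfies $(1-\pi)^m>1/2$. Hence $\pi\le1/m$. ∎

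The halving step in the next proof is the standard link between long paths and weak coloring numbers [21]. We also use Harris's inequality [22]: under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing event.

**Lemma 2.** *Consider independent site and bond percolation on a graph with $n'$ linearly ordered sites. Suppose that for each site $x$, given that $x$ is open, an open path joins $x$ to a larger site with probability at most $\pi$. Then an open path with $2^k$ sites exists with probability at most $n'(k2^k\pi)^k$.*

*Proof.* A *climb* from $x$ is a path that starts at $x$, has between 2 and $2^k$ sites, and ends at its largest site. Given a path with $2^k$ sites, delete its largest site and keep the longer remaining piece. After $k$ repetitions some site $x$ remains. The original path contains a climb from $x$ to each of the $k$ deleted sites. It thus suffices to show that a fixed $x$ has open climbs to $k$ distinct sites with probability at most $(k2^k\pi)^k$.

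List all climbs from $x$ so that their last sites are nondecreasing. Let $Q_1$ be the first open one. Let $Q_{i+1}$ be the first open one whose last site exceeds that of $Q_i$. On the event in question, $Q_k$ exists.

For $0\le i<k$, condition on $x$ being open and on the values of $Q_1,\dots,Q_i$. Let $S$ consist of $x$ and the sites of these paths, so $|S|\le k2^k$. The conditioning declares these sites and the bonds of these paths open, and imposes a decreasing event on the other variables.

If $Q_{i+1}$ exists, its last site exceeds all of $S$. Its portion after the last visit to $S$ therefore joins a site of $S$ to a larger site, using only the other variables. The existence of such a path is an increasing event of probability at most $|S|\pi$. By Harris's inequality its conditional probability is at most $k2^k\pi$. Multiplying over $i$ completes the proof. ∎

## B Eradication below the reservoir threshold

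We prove Theorem 1(a), whose hypotheses imply $\beta\le1/2$. Let $k\ge1$ be an integer, $D=\lceil5\delta^{-1}\log n\rceil$ and $T=2^kD$.

**Percolation on episodes.** Form a graph on $V\times\{0,\dots,T\}$ by joining $(u,s)$ and $(v,t)$ whenever $u$ and $v$ are neighbors. Independently open each site with probability $p=1-e^{-6\beta L}$ and each bond with probability $1-e^{-6\beta/p}$. A given site is open, together with at least one of $j$ given bonds, with probability $g(j)=p(1-e^{-6\beta j/p})$. With $x=6\beta\min(j,L)$, we have

$$1-e^{-x/3}\le g(j)\le1-e^{-x}. \tag{4}$$

Indeed, $p(1-e^{-y/p})$ increases in both $p$ and $y$. This gives $g(j)\le\min(p,1-e^{-6\beta j})$, which is the upper bound. Since $p\ge1-e^{-x}$, it also gives $g(j)\ge(1-e^{-x})(1-e^{-\max(1,x)})\ge1-e^{-x/3}$.

Label each episode of sickness by $(v,s)$, where $s$ is its starting time. Suppose that $v$ is healthy at time $t$ and has $j$ sick neighbors. Since $a_vy_v\le\min(j,L)$ and $\beta\le1/2$, we have $p_v\le1-e^{-2\beta\min(j,L)}\le g(j)$.

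We can therefore generate the game as follows. If $(v,t+1)$ is open and has an open bond to the current episode of a sick neighbor, infect $v$ with probability $p_v/g(j)$. Otherwise leave $v$ healthy. Each percolation variable is inspected at most once, so the law of the game is unchanged.

With probability at least $1-nTq^D$, nobody is sick at $D+1$ consecutive times in $[0,T]$. Suppose this holds and $\tau>T$. Tracing an episode at time $T$ back along open bonds then gives an open path of at least $2^k$ episodes with positive starting times.

**Comparison with a wave.** Put $b=6(T+1)^2\beta$. Order $V$ by Lemma 1(ii), and order the sites lexicographically. Explore the cluster of an open site $(u,s)$ by testing, one at a time, the bonds from the current cluster to outside sites. Each other site $z$ joins at the $\theta_z$-th test directed at it. The $\theta_z\in\{1,2,\dots,\infty\}$ can be drawn in advance, independently, with $\mathbb P(\theta_z\le j)=g(j)$.

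Let $\theta_v$ be the minimum of $\theta_z$ over the sites $z\ne(u,s)$ with first coordinate $v$. By (4),

$$\mathbb P\big(\theta_v>(T+1)j\big)\ge e^{-b\min(j,L)}.$$

We can thus couple these variables with resistances so that $\theta_v\le(T+1)j$ implies $\xi_v\le b\min(j,L)$, for every integer $j$. Each individual accounts for at most $T+1$ sites of the cluster. By induction along the exploration, every site that joins has its first coordinate in $\mathcal R_b(u)$. So Lemma 2 applies with $\pi=2b/\beta_{\rm res}\le48T^2\beta/\beta_{\rm res}$, and

$$\mathbb P(\tau>T)\le nTq^D+n(T+1)\Big(48\,k\,8^kD^2\frac{\beta}{\beta_{\rm res}}\Big)^k.$$

Here $q^D\le n^{-5}$. For the first assertion take $k=\lceil\sqrt{\log n}\rceil$. Then $T\le e^{\sqrt{\log n}}$, and the $k$-th power is at most $n^{-5/2}$. For the second take $k=\lceil3/\eta\rceil$. ∎

## C Persistence above the reservoir threshold

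We prove Theorem 1(b). All sick individuals play 1, so $y_v(r)$ is the number of sick neighbors of $v$ at time $r$. Let $\mathcal B$ be the event that $y_v(r)\ge L$ and $y_v(r+1)<qL/2$ for some $v$ and some $r<t$. Sick neighbors stay sick independently with probability $q$, so Chernoff's bound gives $\mathbb P(\mathcal B)\le nte^{-qL/8}$.

Let $U$ be the reservoir. For $s<t$, let $E_s$ be the event that $\tau\le t$ and that $s$ is the last time at which a member of $U$ is sick. These events cover $\{\tau\le t\}$. Condition on the history up to time $s$, and choose $u\in U$ that is sick at that time.

Generate the future by Sellke's construction [23]. Give each $v$ a fresh resistance $\xi_v$. At each step from time $s$ on, $v$ accumulates the hazard $-\log(1-p)$, where $p$ is its conditional probability of being sick at the next time. The first time after $s$ at which $v$ is sick is the time at which its accumulated hazard reaches $\xi_v$. Its later transitions use fresh randomness. By memorylessness, this gives the correct law.

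Let $J$ be the set of individuals who are sick at some time after $s$. Work on $E_s\setminus\mathcal B$. Take $v\notin J$, and let $j=|N(v)\cap(J\cup\{u\})|$. There are two cases.

- Suppose $y_v(r)\ge L$ for some $r\ge s$, and take the last such $r$. Then $qL/2\le y_v(r+1)<L$ and $v$ is healthy at time $r+1$. By (1), it accumulates hazard at least $q\beta L/2$.
- Otherwise, each neighbor in $J$ contributes at least $\beta$ to the hazard of $v$ after time $s$. If $u$ is a neighbor, the step from time $s$ contributes at least $\beta$ when $v$ is then healthy, and $-\log\delta\ge q$ when it is then sick. The total is at least $q\beta j$.

In both cases $\xi_v>b\min(j,L)$ with $b=q\beta/2$. Thus $J$ is closed under rule (2) and contains $\mathcal R_b(u)$. But $J$ misses $U$ on $E_s$. Lemma 1(i) gives $\mathbb P(E_s\setminus\mathcal B)\le2^{-\lfloor b/\beta_{\rm res}\rfloor}$. Summing over $s$ proves the bound. ∎

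## D Counting lines of infection

Whenever $v$ is infected, name the sick neighbor $u$ as its infector with probability $a_u/y_v$. Given the past, a specified neighbor infects $v$ with probability at most $\beta$. A *line* of duration $T$ is a sequence $x_0,\dots,x_T$ in which $x_t$ is sick at time $t$, and either $x_{t+1}=x_t$ or $x_t$ infects $x_{t+1}$ at that step. Everyone who is sick at time $T$ is the end of a line.

**Lemma 3.** *Let $\beta L\le n^{-\eta}$ and $b=(1+\eta)\beta/\delta$. Let $\mathcal P$ be a set of directed self-avoiding paths, and let $Z=\sum_{Q\in\mathcal P}b^{|Q|}$, where $|Q|$ counts edges. Call a line admissible if every self-avoiding path on individuals that it visits belongs to $\mathcal P$. There is $z=z(\delta,\eta)>1$ such that, for all positive integers $k,D$ with $T=2^kD\le n^{\eta/4}$, an admissible line of duration $T$ exists with probability at most*

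$$\frac{2Z}{\delta}\big(n^{-\eta k/2}+z^{-D}\big).$$

*Proof.* We record the chronological loop erasure of a line in a rooted tree. At time 0 the current node is the root, labeled $x_0$. The step from $x_t$ to $x_{t+1}$ is of one of three kinds.

- It is a *stay* if $x_{t+1}=x_t$. The current node is unchanged.
- It is a *return* if $x_{t+1}$ labels a proper ancestor of the current node. That ancestor becomes current.
- Otherwise it is an *advance*. A new child labeled $x_{t+1}$ is created and becomes current.

Assign each step to the node that is current after it. The labels along a root-to-leaf branch form a self-avoiding path. A node with $r$ returns has at most $r+1\le2^r$ children. So if every branch has fewer than $k$ returns, induction on the tree shows that there are at most $2^k$ leaves. Hence some branch is assigned at least $k$ returns or at least $D$ steps.

Describe a branch by its path $v_0,\dots,v_\ell$ and by two words for each node. The letters are "stay" and "return at time $t$", for $1\le t\le T$. The first word lists the steps assigned to the node after its creation and before the advance along the branch. The second lists its later steps, and is empty or begins with a return. At the leaf, all steps after creation go in the first word.

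This description determines the time of every step assigned to the branch, because a stay or an advance immediately follows the previous such step, or time 0. These times are distinct. Given the past, a stay has probability at most $q$ and an advance has probability at most $\beta$. A return requires a specified individual to be infected at a specified time, which by (1) has probability at most $\beta L$. The probability that a description is realized is at most the product of these bounds.

Give each step an additional weight $z$, and each return a further weight $n^{\eta/2}$. The return letters then have total weight $\alpha=\beta LTzn^{\eta/2}=o(1)$. The two words at a node have total weight at most

$$F=\frac1{1-qz-\alpha}\Big(1+\frac{\alpha}{1-qz-\alpha}\Big).$$

Choose $z\in(1,1/q)$ with $z/(1-qz)<(1+\eta)/\delta$. For large $n$ we have $zF\le(1+\eta)/\delta$. The total weight of all descriptions is then at most $\sum_{Q\in\mathcal P}(\beta z)^{|Q|}F^{|Q|+1}\le2Z/\delta$. A description with at least $k$ returns has additional weight at least $n^{\eta k/2}$. One with at least $D$ steps has additional weight at least $z^D$. A union bound gives the lemma. ∎

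*Proof of Theorem 2.* Under (i), apply Lemma 3 to all paths, with $k=\lceil2(A+2)/\eta\rceil$ and $D=\lceil(A+2)\log n/\log z\rceil$.

It remains to show that (ii) implies (i) for some $A=A(\eta)$. Let $B_\ell\ge P_\ell$ be the number of non-backtracking walks with $\ell$ edges. Put $x=(1+\eta^2)b$. Then $x\rho<1$ and $x=O(n^{-\eta})$, so $X=\sup_\ell B_\ell x^\ell$ is finite.

Take two distinct such walks with the same length and endpoints. Remove their longest common prefix and suffix. The first remainder, followed by the reverse of the second, is a closed walk of some length $2h\ge2$ that is cyclically non-backtracking. There are $\operatorname{tr}B^{2h}\le n^2\rho^{2h}$ such closed walks. The Cauchy–Schwarz inequality over the $n^2$ pairs of endpoints therefore gives

$$B_\ell^2\le n^2\Big(B_\ell+\sum_{i+j+h=\ell,\ h\ge1}B_iB_j\,n^2\rho^{2h}\Big).$$

Multiplying by $x^{2\ell}$ yields $X^2\le n^2X+n^4(\sum_iB_ix^{2i})^2$. Hence $X\le n^2+n^2\sum_iB_ix^{2i}$.

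Let $r=\lceil3/\eta\rceil$. Since $B_i\le n^{i+1}$, the last sum is at most $rn^r+2Xx^r$. For large $n$ we have $2n^2x^r\le1/2$, so $X\le2n^2(1+rn^r)$. Finally, $\sum_\ell P_\ell b^\ell\le X\sum_\ell(1+\eta^2)^{-\ell}$, which proves (i). ∎

## E Eradication on scale-free networks

Summing the weights gives $W\asymp n$. It also gives $\nu(x)\sim\frac{\gamma-2}{3-\gamma}x^{3-\gamma}$ as $x\to\infty$ with $x\le w_1$. Individuals of weight above $x$ carry a fraction $O(x^{2-\gamma})$ of $W$. Set

$$M=n^{\min(\eta,\mu,1-2\mu)/10},\qquad\varepsilon=M^{-(\gamma-2)^2/4}.$$

Call an individual *light* if its weight is at most $(1-\varepsilon)K$, *heavy* if it is above $(1+\varepsilon)K$, and *borderline* otherwise. Call it *small* if its weight is at most $M$. By Chernoff's bound, with probability $1-o(1)$ all light individuals have degree below $K$ and all small individuals have degree at most $2M$. Light individuals then play 1 whenever they are sick.

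We repeatedly use the following comparison. Suppose that each member of a fixed set always has infection probability at most $p$. Then their states are dominated by independent chains that are switched on with probability $p$ at each step and otherwise, if on, stay on with probability $q$. Such a chain is on at time $t$ with probability at most

$$q^ts_v(0)+p/\delta. \tag{5}$$

**Lemma 4.** *With probability $1-o(1)$ the network has the following property. At any given time $t\ge\delta^{-1}\log n$, all sick heavy individuals play 0, except with probability $e^{-n^c}$. If no small individual is initially sick, this holds for every $t\ge0$.*

*Proof.* A neighbor of a heavy $v$ is *quiet* if it is small and all its other neighbors are small. Distinct small individuals are quiet neighbors of $v$ independently. Those of weight at most $M^{(\gamma-2)/2}$ carry a fraction $1-O(\varepsilon^2)$ of $W$. Each of them has a non-small neighbor other than $v$ with probability $O(\varepsilon^2)$. So by Chernoff's bound, with probability $1-o(1)$ every heavy $v$ has at least $\lceil(1+\varepsilon/2)K\rceil$ quiet neighbors. Fix that many.

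A quiet neighbor plays 1 if it is healthy and has no sick neighbor other than $v$, because $L>1$. A sick $v$ therefore plays 0 unless at least $\varepsilon K/2$ of the fixed neighbors fail this condition. One sick small individual causes at most $3M$ failures. So at least $\varepsilon K/(6M)$ members of a fixed set of at most $6KM$ small individuals must be sick.

By (5) with $p=2\beta M$, this count is dominated by a sum of independent indicators of mean $O(KM^2n^{-\eta})=o(\varepsilon K/M)$. Chernoff's bound and a union bound over $v$ finish the proof. ∎

*Proof of Theorem 3(a).* Restart the game at time $\lceil\delta^{-1}\log n\rceil$. By Lemma 4, with probability $1-o(1)$ no heavy individual infects anyone in the next $n$ steps. Lines that end at non-heavy individuals then lie in the subgraph $G'$ induced by the non-heavy individuals. It suffices to exclude such lines of duration $C\log n$. After that no infection occurs, and the heavy individuals heal in $O(\log n)$ further steps.

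Let $\nu'=\nu((1+\varepsilon)K)\sim\nu(\kappa)$. Multiplying edge probabilities shows that $G'$ has on average at most $W(\nu')^{\ell-1}$ directed self-avoiding paths with $\ell\ge1$ edges. We have $(1+\eta)\beta\nu'/\delta\le1-\eta^2+o(1)$. So the sum $Z$ over all paths of $G'$ has mean $O(n)$, and is at most $n^2$ with probability $1-o(1)$. If $\beta L\le n^{-\eta}$, Lemma 3 completes the proof.

Otherwise $\beta^2\kappa\le n^{-\eta}$. For a graph with independent edges and maximum expected degree $d\gg\log n$, the largest adjacency eigenvalue is within $O(\sqrt{d\log n})$ of that of the expected adjacency matrix, with probability $1-o(1)$ [24]. Thus $\lambda_{\max}(G')\le\nu'+O(\sqrt{\kappa\log n})$, and $\beta\lambda_{\max}(G')\le(1-\eta/2)\delta$. The expected number of lines of duration $T$ in $G'$ is at most $n(q+\beta\lambda_{\max}(G'))^T\le n(1-\eta\delta/2)^T$. ∎

## F Persistence on scale-free networks

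Let $m=\lceil\log^{3/2}n\rceil$ and $t_*=\lfloor e^{c'm}\rfloor$, where $c'>0$ is a sufficiently small constant.

*Proof of Theorem 3(b).*

**The core.** If $R_*\le1/\eta$, put $k_0=\kappa$. Otherwise choose $k_0<\kappa$ with $\beta\nu(k_0)/\delta=2+o(1)$. The *core* consists of the individuals with weights in $[\zeta k_0,(1-\varepsilon)k_0]$, where $\zeta\le\eta/20$ is a small constant. They are light and not small. Let $\nu_0=W^{-1}\sum_{\rm core}w_v^2$. For small $\zeta$ we have $1+\eta/2\le\beta\nu_0/\delta\le C$.

Give each core individual the *mass* $\omega_v=w_v/k_0\in[\zeta,1]$. By Chernoff's bound, with probability $1-o(1)$ every core individual $u$ has the following properties.

1. Its core neighbors have total mass $(1+o(1))\omega_u\nu_0$, so there are at most $C/\beta$ of them.
2. It has at most $C\varepsilon/\beta$ borderline neighbors.
3. It shares at most $n^{-c}/\beta$ core neighbors with any other individual.

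For the second property the mean is $O(\varepsilon k_0K^{2-\gamma})=O(\varepsilon/\beta)$. For the third it is at most $w_1^2\nu_0/W=O(n^{2\mu-1}/\beta)$.

Start with exactly the core sick. By Lemma 4, we may discard the event that a sick heavy individual takes a positive action by time $t_*$. The construction below is stopped if that happens.

For $s<t_*$, let $E_s$ be the event that $\tau\le t_*$, that the core individuals sick at some time $\ge s$ have mass at least $m$, and that those sick at some time $\ge s+1$ have mass below $m$. These events cover $\{\tau\le t_*\}$. It suffices to bound each of their probabilities by $Ce^{-cm}$. We may assume that at most $Cm$ core individuals are sick at time $s$. Otherwise at least $m/\zeta$ of them stay sick, except with probability $e^{-cm}$.

**Watching the neighbors.** From time $s$ on, list distinct core individuals as they are first found sick, breaking ties by index, until their mass reaches $m$. Call them *sources*. There are $O(m)$ of them. When a source appears, start watching each of its core neighbors that has not been watched before. By properties 1 and 3, on $E_s$ the watched individuals have total mass at least $(1-o(1))m\nu_0$.

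Let $N_v(r)$ be the number of sick light neighbors of $v$ at time $r$. It is positive when the watch starts. Call $v$ *jammed* when it has at least $L-2$ sick borderline neighbors. End the watch, possibly immediately, as soon as $N_v=0$, or $v$ is sick, or $v$ is jammed. Define

$$f(N)=N\,\mathbf 1\{N\le2\},\qquad\varphi(N)=\delta^{-1}\mathbf 1\{N\ge1\}+\mathbf 1\{N=2\}.$$

During the watch, $N_v\le2$ implies $N_v\le y_v<L$. So by (1), $v$ is infected with probability at least $(1-\beta)\beta f(N_v)$. For each step of the watch, put

$$Y_v(r)=\varphi(N_v(r+1))-\varphi(N_v(r))+(1+\zeta)f(N_v(r)).$$

There is $\lambda_0=\lambda_0(\delta,\zeta)>0$ such that, given the past, $\mathbb Ee^{-\lambda Y_v(r)}\le1$ for $0\le\lambda\le\lambda_0$. To see this, write $N=N_v(r)$ and $N'=N_v(r+1)$.

- If $N\in\{1,2\}$, then $\mathbb E\varphi(N')\ge(1-\delta^N)/\delta\ge\varphi(N)-N$. So $Y_v(r)$ is bounded and has mean at least $\zeta$.
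- If $N\ge3$, then $Y_v(r)$ equals $-1/\delta$ when $N'=0$, equals 1 when $N'=2$, and is zero otherwise. Counting outcomes with no newly infected light neighbor gives $\mathbb P(N'=2)\ge3(q/\delta)^2\,\mathbb P(N'=0)$. Since $\delta\le1/2$, this is at least $\frac3{2\delta}\mathbb P(N'=0)$.

In both cases the exponential bound follows for small $\lambda$.

By properties 1 and 3, every individual is adjacent to at most $d=C/\beta$ watched individuals. Finner's inequality [25] states that $\mathbb E\prod_vg_v\le\prod_v(\mathbb Eg_v^d)^{1/d}$ for nonnegative functions of independent variables, if each variable enters at most $d$ of the functions. Applied at each step, it shows that

$$\exp\Big(-\frac{\lambda_0}{d}\sum_{r,v}\omega_vY_v(r)\Big),$$

with the sum taken over the steps so far, is a supermartingale. So except with probability $e^{-cm}$, the sum never falls below $-\zeta m/\beta$.

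We show below that on $E_s$, except with probability $e^{-cm}$, only $o(m/\beta)$ watches end by jamming. Only $O(m)$ end by sickness. All others start with $\varphi\ge1/\delta$ and end with $\varphi=0$. Let $X=\sum_{r,v}\omega_vf(N_v(r))$, summed over the steps of all watches. Telescoping gives

$$(1+\zeta)\beta X\ge\big(\beta\nu_0/\delta-\zeta-o(1)\big)m,\qquad\text{and so}\qquad\beta X\ge(1+\eta/4)m.$$

Let $I$ be the mass of the individuals infected while watched. Infections are conditionally independent, so the running value of $\exp\big(-\lambda I+(1-e^{-\lambda})(1-\beta)\beta X\big)$ is a supermartingale. Taking a small constant $\lambda$ gives

$$\mathbb P\big(I<m,\ \beta X\ge(1+\eta/4)m\big)\le e^{-cm}.$$

Since $I<m$ on $E_s$, this is the required bound.

**Jamming is rare.** If $c_2=0$, there are no borderline individuals.

Suppose $L\ge\log^2n$, and apply (5) with $p=\min(1,\beta L)$. By property 2, the number of sick borderline neighbors of a core individual is dominated by a sum of independent indicators of mean $O(\varepsilon L)$. So no core individual is jammed by time $t_*$, except with probability $e^{-c\log^2n}$.

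It remains to treat $L<\log^2n$ and $R_*\le1/\eta$, in which case $k_0=\kappa$. We first bound the duration of the watches. Put $b=2\beta/\delta$. For small $\zeta$, the sum of $bw_v^2/W$ over non-heavy individuals outside the core is at most $1/4$. Also $(\eta/8)b\nu_0\le1/4$.

Weight each self-avoiding path $Q$ of $G'$ by $b^{|Q|}$, with a further factor $\eta/8$ for each interior core individual. As in Appendix E, the expected total weight is $O(n)$. So with probability $1-o(1)$, the paths of $G'$ with at most $m/\zeta$ core individuals satisfy

$$\sum_Qb^{|Q|}\le n^2(8/\eta)^{m/\zeta}\le e^{Cm}.$$

On $E_s$, every line that starts at time $s+1$ and ends in $G'$ is admissible for this family of paths. Apply Lemma 3 with $\eta/2$ in place of $\eta$, with $k=\lceil Cm/\log n\rceil$ and with $D=\lceil Cm\rceil$. Except with probability $e^{-m}$, on $E_s$ the infection has left $G'$ by time $s+1+T$, where $T=2^kD=n^{o(1)}$. All watches then take place in $[s,s+1+T]$.

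The dominating chain of a borderline individual is on at some time in this window with probability $O(T\beta L)$, independently of the others. Fix a core individual $u$. Over the borderline individuals whose chains are on in the window, add the numbers of core neighbors that they share with $u$. By properties 1 and 2, this sum has mean $O(\varepsilon TL/\beta)\le n^{-c}/\beta$. By property 3, each term is at most $n^{-c}/\beta$.

Chernoff's bound makes the sum at most $n^{-c/2}/\beta$ for every $u$, except with probability $e^{-m}$. Since $L>2$, jamming requires a sick borderline neighbor. Summing over the $O(m)$ sources shows that only $o(m/\beta)$ watches end by jamming. ∎

*Proof of Theorem 3(c).* Here $L\ge n^\eta/\beta$, so part (b) covers $R_*\ge1+\eta$. Otherwise $\kappa^{3-\gamma}=O(1/\beta)$. Choose $u$ with weight in $[\kappa/3,\kappa/2]$, so that $u$ is light. With probability $1-o(1)$, it has at least $\kappa/4$ small neighbors, and its number of non-light neighbors is $O(\kappa^{3-\gamma}+\log^2n)<L/2$. Start with $u$ sick. Let $N(r)$ count its sick light neighbors, and put $h=\min(\beta\kappa/8,L/2)$, so that $\beta h\ge n^\eta/8$.

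Small individuals have degree below both $L$ and $K$, so they always play 1. If $u$ is sick at time $s$, its small neighbors are therefore sick at time $s+1$ independently, each with probability at least $\beta$. Hence $N(s+1)\ge h$, except with probability $e^{-ch}$. Moreover, except with probability $t_*e^{-ch}$, no step before $t_*$ takes $N$ from at least $h$ to below $qh/2$.

On these events, eradication by time $t_*$ requires a first time $r>s+1$ with $N(r)<h$. At that time $qh/2\le y_u<L$. So $u$ is already sick, or by (1) it is infected at the next step with probability at least $1-e^{-q\beta h/2}$. Summing over the possible last times $s<t_*$ at which $u$ is sick gives $\mathbb P(\tau\le t_*)\le3t_*e^{-cn^\eta}=o(1)$. ∎
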